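\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\idx}{\mathrm{idx}}
\newcommand{\eps}{\varepsilon}

\title{Random Offset Block Embedding (ROBE) Beyond the Variance:\\ All Moments, Tight Concentration and Optimality Among Local Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ROBE-$Z$ compresses a parameter vector by adding its blocks of length $Z$, at random offsets, into a circular array of size $m$. Desai, Chou and Shrivastava computed the variance of the resulting inner product estimator and found that it never exceeds the variance of feature hashing. We extend their theorem to all even moments, with their variance in the leading term. We then determine, up to absolute constants and for every block size, the largest ratio $\|x\|_\infty/\|x\|_2$ at which ROBE-$Z$ guarantees error $\eps$ with probability $1-\delta$. This threshold was previously known only for $Z=1$. It shows that the advantage in variance can reverse in the tails. For fixed small $\delta$ and $m\asymp\eps^{-2}$, the number of coordinates over which a vector must be spread grows by a factor $\min\{\sqrt Z,1/\eps\}$. We also prove that this cost is unavoidable. Unless $Z$ is comparable to the Johnson--Lindenstrauss dimension or larger, no matrix with unit columns that writes each block into $Z$ consecutive cells has a better threshold.
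\end{abstract}

\section{Introduction}
Large embedding tables can be compressed by letting many parameters share one small array. Hashing each parameter separately scatters the memory accesses. The ROBE-$Z$ scheme of Desai, Chou and Shrivastava \cite{robe} avoids this by hashing $Z$ consecutive parameters to $Z$ consecutive cells. Their main theorem says that inner products are estimated without bias and with variance at most that of feature hashing \cite{fh}.

\textbf{A variance bound asks for a large array.}
By Chebyshev's inequality, their theorem gives error $\eps$ with probability $1-\delta$ once $m\ge 2/(\eps^2\delta)$. The optimal dimension has order $\eps^{-2}\ln(1/\delta)$, and reaching it requires control of high moments.

\textbf{Blocks make collisions dependent.}
When two blocks overlap, up to $Z$ collisions happen together. The variance does not see this dependence. The authors of \cite{robe} suggest that concentration bounds in the style of \cite{fh} are possible, and they note in their appendix that the dependence might affect higher moments. They do not pursue either point.

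\textbf{What happens beyond the second moment?}

\textbf{(1) The variance formula extends to all moments.} Theorem~\ref{thm:mom} bounds the $r$-th moment by that of a Gaussian with the exact ROBE variance, plus a remainder that vanishes at $r=2$.

\textbf{(2) The concentration threshold has a closed form.} Theorem~\ref{thm:tail} gives matching upper and lower bounds in terms of $Z,m,\eps$ and $\delta$. Its case $Z=1$ is the theorem of Freksen, Kamma and Larsen \cite{fkl}.

\textbf{(3) The price of blocks is the price of locality.} Theorem~\ref{thm:local} extends the lower bound to every sketch with unit columns and the same memory access pattern, for all block sizes up to a constant fraction of the optimal dimension.

\textbf{Our approach:}
We expand moments over connected multigraphs of blocks and bound their total weight in two ways. One count looks only at blocks, and the other also tracks the cells where they meet. For the lower bound we fix the sketch, choose blocks at random, and force either many overlapping pairs or one large pile of blocks.

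\textbf{Caveat:}
As in the theorem of \cite{robe}, our upper bounds use a random sign for each coordinate, which the experiments in \cite{robe} omit. They also need logarithmic independence, so they do not cover universal hashing. We do not optimize constants, and we make no claim about the accuracy of trained models.

\section{Related Work}
\subsection{Hashing individual coordinates}
\textbf{(1) Tail bounds:} The first concentration bound for feature hashing is in \cite{fh}, with improvements in \cite{dks,dkt}. The closest work to ours is \cite{fkl}. For $C\eps^{-2}\log(1/\delta)\le m<2/(\eps^2\delta)$, it shows that the largest admissible ratio $\|x\|_\infty/\|x\|_2$ has order
\[
\sqrt\eps\,\min\left\{\frac{\log(\eps m/\log(1/\delta))}{\log(1/\delta)},\ \sqrt{\frac{\log(\eps^2m/\log(1/\delta))}{\log(1/\delta)}}\right\}.
\]
Jagadeesan \cite{jag} treats several nonzeros per column. These analyses place different coordinates independently.

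\textbf{(2) Techniques we borrow:} Expanding moments over multigraphs, and using flat vectors as hard inputs, follow \cite{kn,fkl}. Bounding a product of inner products through two edge-disjoint spanning trees is an idea of Nelson and Nguy\~{\^e}n \cite{osnap}. Separating heavy from light parts is standard; see \cite{cw}. Parts of Lemma~\ref{lem:signs} are elementary cases of Lata{\l}a's estimates for Rademacher chaos \cite{latala}.

\subsection{Hashing blocks}
\textbf{(1) Successors of ROBE:} ROAST \cite{roast} hashes tiles, and it compares global with local sharing through variances. The mapping of STABLE-RPS \cite{stable} is the case $Z=m$ of the scheme studied here. The approximation bounds of \cite{pss} assume a Johnson--Lindenstrauss matrix and do not establish that property for ROBE.

\textbf{(2) Local sketches:} Localized sketching \cite{loc} and FlashSketch \cite{flash} give subspace embeddings under block coherence assumptions. They use an independent random projection inside each block, whereas ROBE has only one offset per block. We know of no earlier tight tail bound for ROBE-$Z$ with $Z>1$.

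\section{Random Offset Block Embedding as a Sketch}
Let $1\le Z\le m$, and pad so that $Z$ divides $n$. Coordinate $i\in\{0,\dots,n-1\}$ belongs to block $\lfloor i/Z\rfloor$. The offsets $h(a)\in\{0,\dots,m-1\}$ and the signs $g(i)\in\{\pm1\}$ are independent and uniform. The sketch $S\in\R^{m\times n}$ is defined by
\[
Se_i=g(i)\,e_{\idx(i)},\qquad \idx(i)=\big(h(\lfloor i/Z\rfloor)+(i\bmod Z)\big)\bmod m .
\]
We study the error $X=X(x,y)=\ip{Sx}{Sy}-\ip xy$. Theorem 1 of \cite{robe} states that $\E X=0$ and
\[
\E X^2=\V_Z:=\frac1m\sum_{\{i,j\}\text{ in different blocks}}(x_iy_j+x_jy_i)^2 .
\]

Write $x_a$ for the restriction of $x$ to block $a$, and put $w_i=\sqrt{(x_i^2+y_i^2)/2}$. We call the pair $(x,y)$ \emph{$(\mu,\nu)$-spread} if
\[
\|w\|_2\le1,\qquad \|w_a\|_2\le\mu\ \text{ for all blocks }a,\qquad \|w\|_\infty\le\nu .
\]
Cauchy--Schwarz gives $|x_iy_j+x_jy_i|\le2w_iw_j$, so such a pair has $\V_Z\le2/m$.

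For a random variable, $\|X\|_r=(\E|X|^r)^{1/r}$, and $\gamma_r$ is this norm for a standard Gaussian. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

\section{Theoretical Considerations}
We state the three results here and prove them in the Appendix.

\subsection{Dimensionality reduction: all moments of ROBE-$Z$}
\begin{thm}\label{thm:mom}
Let $(x,y)$ be $(\mu,\nu)$-spread, let $r\ge2$ be even, and let $\lambda>0$. Put
\begin{align*}
\omega&=\min\{\lambda\mu^2,\ (\lambda\mu\nu)^2\},&
\psi&=\min\{\mu\sqrt{r\lambda},\ \lambda\nu(\sqrt r\,\mu+r\nu)\},\\
\rho&=\frac\lambda m(1+\lambda\mu^2)e^{24\psi},&
\Phi&=\frac{\lambda^2}m\big(e^{2\omega}-1+C_1\rho\big),
\end{align*}
where $C_1$ is an absolute constant. If $\rho\le1/240$, then
\begin{align}
\|X\|_r&\le\gamma_r\sqrt{\V_Z}+\frac{2(r-2)}\lambda\,e^{\Phi/r},\label{eq:a}\\
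\E X^r&\le r!\,\lambda^{-r}\big(e^{\lambda^2/m+\Phi}-1\big).\label{eq:b}
\end{align}
If $x=y$, then also $\|X\|_r\ge\gamma_r\sqrt{(\V_Z-4(r-2)\mu^2/m)_+}$.
\end{thm}

At $r=2$ both corrections vanish and leave the variance of \cite{robe}. The leading term is also sharp for larger $r$. Suppose that $x=y$ is a unit vector and that $r/m$, $r\mu^2$ and $r\sqrt m\,\nu(\mu+\sqrt r\nu)$ all tend to zero. For $\lambda=\sqrt{rm}/\eta$ with any fixed $\eta>0$, we have $\rho\to0$ and $\Phi/r\to0$. Since $\V_Z\ge2(1-\mu^2)/m$, it follows that $\|X\|_r=(1+o(1))\gamma_r\sqrt{\V_Z}$.

\textbf{Intuition:} The Gaussian term comes from disjoint pairs of blocks that each interact twice. The quantity $\omega$ pays for further interactions within a pair, and $\rho$ pays for each block that joins a larger cluster. The block size enters the remainder only through the block norm $\mu$.

\subsection{Concentration: the threshold for every block size}
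Let $\nu_Z(m,\eps,\delta)$ be the supremum of all $\nu$ with the following property: in every dimension $n$, all unit vectors $x,y$ with $\|x\|_\infty,\|y\|_\infty\le\nu$ satisfy $\Pr(|X|>\eps)\le\delta$. We work in the range
\begin{equation}\label{eq:range}
0<\eps,\delta\le c_0,\qquad C_0\ln(1/\delta)\le\eps^2m\le\frac1{C_0\delta},
\end{equation}
where $c_0$ is a small absolute constant and $C_0$ a large one. This omits only constant-factor windows of $m$ at the two ends. For $\eps^2m\ge2/\delta$, Chebyshev's inequality handles every pair. For $\eps^2m\le c\ln(1/\delta)$, no $\nu>0$ works, by \cite[Theorem 1]{fkl} applied to vectors with at most one nonzero per block.

Define
\[
p=\ln\frac1{\eps^2m\delta},\qquad z=\min\Big\{Z,\frac p{\eps^2}\Big\},\qquad
\ell=\ln\frac{\eps^2m}p,\qquad L=\ln\frac{\eps m}{p+\sqrt{pz}},
\]
and, with $q=1+p/\ell$ and $t=p/L$,
\begin{equation}\label{eq:k}
k_Z=\underbrace{\frac1\eps\min\{qz,\ \sqrt{qzp}\}}_{k'}\ +\ \underbrace{\frac t\eps\min\{tz,\ p+\sqrt{pz}\}}_{k''}.
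\end{equation}
By \eqref{eq:range}, $p,\ell\ge\ln C_0$ and $L\ge\ell-\ln2$. Also $p\asymp\ln(1/\delta)$ whenever $\eps^2m\le\delta^{-1/2}$.

\begin{thm}\label{thm:tail}
Under \eqref{eq:range}, for every $1\le Z\le m$,
\[
\nu_Z(m,\eps,\delta)\asymp k_Z^{-1/2}.
\]
The guarantee for $\nu\le c\,k_Z^{-1/2}$ needs only $h$ and $g$ to be $O(\ln(1/\delta))$-wise independent.
\end{thm}

For $Z=1$ we get $k_1=(q+t^2)/\eps$, which is the threshold of \cite{fkl} up to constants. Table~\ref{tab} lists other cases at the optimal dimension. Its first row shows that ROBE-$Z$ can fail on vectors that feature hashing preserves, although its variance is no larger. Its second row shows that blocks of any size are free when $\eps$ is fixed.

\begin{table}[h]
\centering
\caption{Order of $k_Z=\Theta(\nu_Z^{-2})$ when $m\asymp\eps^{-2}\ln(1/\delta)$, within the range \eqref{eq:range}.}\label{tab}
\begin{tabular}{|l|l|}\hline
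\textbf{Regime}&\textbf{Order of $k_Z$}\\\hline
$\delta$ fixed, any $Z$&$\eps^{-1}\min\{\sqrt Z,\eps^{-1}\}$\\\hline
$\eps$ fixed, any $Z$&$\ln^2(1/\delta)$\\\hline
$Z=m$&$\eps^{-2}\ln^2(1/\delta)$\\\hline
\end{tabular}
\end{table}

\textbf{Intuition:} Take a vector with $k$ entries $\pm k^{-1/2}$, arranged $z$ to a block. Within the allowed failure probability, about $q$ separate pairs of blocks can overlap, and unlucky signs then give error $\eps k'/k$. Alternatively, about $t$ blocks can pile up in one place and give error $\eps k''/k$. The theorem says that nothing is worse than these two events.

\subsection{Optimality: no local sketch beats ROBE-$Z$}
Call a random matrix $\Pi\in\R^{m\times n}$ \emph{$Z$-local} if, in every realization, its columns are unit vectors and the columns of each block are supported in a common window of $Z$ cyclically consecutive rows. No independence is assumed. The class contains ROBE-$Z$ with or without signs, balanced choices of offsets, and arbitrary permutations or rotations inside blocks.

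\begin{thm}\label{thm:local}
Assume \eqref{eq:range}, $Z\le c_0p/\eps^2$ and $n\ge mp$. For every $Z$-local $\Pi$ there is a vector $x\in\{0,\pm1\}^n$ with at least $c\,k_Z$ nonzero entries such that
\[
\Pr\Big(\big|\|\Pi x\|_2^2-\|x\|_2^2\big|>\eps\|x\|_2^2\Big)>\delta .
\]
\end{thm}

Some restriction on $Z$ is necessary. When $Z\ge C\eps^{-2}\ln(1/\delta)$, a dense random sign matrix on the first $Z$ rows, scaled by $Z^{-1/2}$, is $Z$-local and works for every vector \cite{ach}.

\textbf{Intuition:} There are only about $m/Z$ essentially different windows. Many blocks must therefore share a space of dimension $2Z$, where their columns cannot all be orthogonal.

\section{Conclusion}
The dependence between collisions that is invisible in the variance of ROBE-$Z$ does affect its tails, and \eqref{eq:k} measures the effect up to constants. For vectors below this threshold, ROBE-$Z$ succeeds with the optimal array size. For $Z\le c_0p/\eps^2$, no $Z$-local sketch raises the threshold by more than a constant factor.

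\section{Appendix}
We use the following published facts. Here $\sigma$ is a vector of independent uniform signs, $M$ is a symmetric matrix with zero diagonal, and $r\ge2$.
\begin{itemize}
\item Every $4$-edge-connected multigraph has two edge-disjoint spanning trees \cite{nw,tutte}.
\item Hanson--Wright \cite{hw}: $\|\sigma^\top M\sigma\|_r\le C(\sqrt r\|M\|_F+r\|M\|_{\rm op})$.
\item Hypercontractivity \cite{od}: $\|\sigma^\top M\sigma\|_{2r}\le\frac{2r-1}{r-1}\|\sigma^\top M\sigma\|_r$.
\item Khintchine \cite{sz}: $\E|\ip u\sigma|\ge\|u\|_2/\sqrt2$ for every vector $u$.
\end{itemize}

\subsection{Analysis 1: Moments (Theorem~\ref{thm:mom})}
\textbf{Connected expansion.}
For blocks $a\ne b$ let $H_{ab}=\ip{Sx_a}{Sy_b}+\ip{Sx_b}{Sy_a}$. Coordinates of one block never collide, so $X=\sum_{a<b}H_{ab}$. A sequence $e_1,\dots,e_s$ of unordered pairs of blocks forms a multigraph on the blocks it touches. Its \emph{value} is $\E\prod_\alpha H_{e_\alpha}$. Values multiply over components. If some block has odd degree, flipping its signs shows that the value is zero.

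Let $\kappa_{s,v}$ be the sum of the absolute values over connected sequences with $s$ edges and $v$ blocks, and put $\kappa_s=\sum_v\kappa_{s,v}$. Then $\kappa_{s,v}=0$ for $v>s$, $\kappa_1=0$ and $\kappa_2=\V_Z$. Group the terms of $\E X^r$ by components, and drop the condition that different components use different blocks. This gives
\begin{equation}\label{eq:part}
\E X^r\le\sum_{\mathcal P\text{ partition of }\{1,\dots,r\}}\ \prod_{P\in\mathcal P}\kappa_{|P|}.
\end{equation}

Put $U_a=Sw_a$. Every product of signs and collision indicators has nonnegative expectation, and $|x_iy_j+x_jy_i|\le2w_iw_j$. Hence
\begin{equation}\label{eq:ord}
\kappa_{s,v}\le\sum\E\prod_{\alpha=1}^s\ip{U_{a_\alpha}}{U_{b_\alpha}},
\end{equation}
where the sum is over connected sequences of \emph{ordered} pairs $a_\alpha\ne b_\alpha$ that use exactly $v$ blocks. Throughout, write $d=s-v$.

\begin{lem}[Counting blocks]\label{lem:blocks}
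For $d\ge0$, $\ \kappa_{s,v}\le\dfrac{v^{2s}}{v!}\,m^{1-v}\mu^{2d}$.
\end{lem}
\begin{proof}
Discard the zero blocks and put $\bar U_a=U_a/\|w_a\|_2$. These are independent unit vectors with $\E\bar U_a\bar U_a^\top=I/m$. Their laws are invariant under sign changes and cyclic shifts of the coordinates of $\R^m$. Let $\mathcal G$ be a connected multigraph on $v$ blocks with all degrees even and with loops allowed. We claim that
\[
f(\mathcal G):=\E\prod_{ab\in\mathcal G}\ip{\bar U_a}{\bar U_b}\quad\text{satisfies}\quad|f(\mathcal G)|\le m^{1-v}.
\]
We use induction on $v$. The case $v=1$ is trivial. For $v>1$, every cut has even size, so there are two cases.

\emph{Case 1: $\mathcal G$ is $4$-edge-connected.} Take two edge-disjoint spanning trees and bound all other factors by $1$ in absolute value. For either tree $T$, removing leaves one at a time gives $\E\prod_{ab\in T}\ip{\bar U_a}{\bar U_b}^2=m^{1-v}$. Cauchy--Schwarz proves the claim.

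\emph{Case 2: two edges $aa'$ and $bb'$ form a cut,} with $a,b$ on the first side. Let $\mathcal G_1$ be the first side with the edge $ab$ added, and let $\mathcal G_2$ be the second side with $a'b'$ added. Both have even degrees. Both are connected, because each component of a side sends a positive even number of edges across the cut. Let $M_1=\E[\bar U_a\bar U_b^\top\prod\ip{\cdot}{\cdot}]$, where the product is over the original edges inside the first side, and define $M_2$ in the same way. These matrices commute with all sign changes and cyclic shifts, so they are scalar. Taking traces gives $M_i=f(\mathcal G_i)I/m$. Thus $f(\mathcal G)=\mathrm{tr}(M_1^\top M_2)=f(\mathcal G_1)f(\mathcal G_2)/m$, and induction proves the claim.

Now name the blocks in \eqref{eq:ord} by $1,\dots,v$, which counts each term $v!$ times. There are at most $v^{2s}$ sequences of names. In a contributing sequence all degrees are at least $2$, so the sum of $\prod_a\|w_a\|_2^{\deg a}$ over all choices of blocks is at most $\mu^{2s-2v}$.
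\end{proof}

\begin{lem}[Counting cells]\label{lem:cells}
With the sum taken over integers $0\le u\le d$ such that $2u\le v-2+d$,
\[
\frac{\kappa_{s,v}}{s!}\le\sum_u\frac{(4v)^s}{v!\,(u+1)!}\,m^{1-v}\mu^{2u}\nu^{2(d-u)} .
\]
\end{lem}
\begin{proof}
Put $W_a(j)=U_a(j)^2$. Then
\[
W_a(j)\le\nu^2,\qquad\sum_jW_a(j)\le\mu^2,\qquad\sum_a\E W_a(j)\le1/m .
\]
Expand each inner product in \eqref{eq:ord} as a sum over a cell $j_\alpha$. The two ends of edge $\alpha$ then carry the labels $(a_\alpha,j_\alpha)$ and $(b_\alpha,j_\alpha)$. Averaging over the signs removes a term unless every label occurs an even number of times. What remains is the expectation of a product of $s$ factors $W_a(j)$.

Suppose that $u+1$ cells occur. Each is used by at least two edges, so $2(u+1)\le s$, that is, $2u\le v-2+d$. Name the blocks and the cells, which counts each term $v!(u+1)!$ times. Call the resulting sequence of names a \emph{pattern}.

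\emph{The weight of one pattern.} The labels form a connected bipartite graph on $v$ blocks and $u+1$ cells, with at most $s$ edges. A spanning tree has $v+u$ edges, so $u\le d$. Root this tree at a cell. Keep one factor $W$ for each tree edge and bound the other $d-u$ factors by $\nu^2$. Factor the expectation over the distinct blocks, and then let blocks and cells range freely. Now sum out the leaves one at a time. A leaf cell costs at most $\mu^2$, a leaf block costs at most $1/m$, and the root finally costs $m$. The weight is therefore at most $m^{1-v}\mu^{2u}\nu^{2(d-u)}$.

\emph{The number of patterns.} There are at most $2^s$ choices for the numbers $s_j$ of edges in the named cells, and then $s!/\prod_js_j!$ ways to assign the edges. The $2s_j$ ends in cell $j$ can be paired in $(2s_j-1)!!\le2^{s_j}s_j!$ ways. Finally, the $s$ pairs receive block names in at most $v^s$ ways. Every contributing pattern arises like this, so there are at most $s!(4v)^s$ of them.
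\end{proof}

\begin{lem}\label{lem:sum}
If $\rho\le1/240$, then $\sum_{s=3}^r\kappa_s\lambda^s/s!\le\Phi$.
\end{lem}
\begin{proof}
\emph{Two blocks.} Given the offsets, the collisions between blocks $a$ and $b$ form a matching. So $H_{ab}$ is a sum of independent signs whose coefficients have $\ell_1$ norm at most $2\mu^2$ and squared $\ell_2$ norm at most $4\mu^2\nu^2$. The first bound combines with $\cosh\xi-1\le\frac12\xi^2e^{|\xi|}$. The second combines with $\cosh\xi\le e^{\xi^2/2}$, applied to each sign, and with $e^\xi-1\le\xi e^\xi$. Together they give
\[
\E\cosh(\lambda H_{ab})-1\le\tfrac12\lambda^2\,\E H_{ab}^2\;e^{2\omega}.
\]
Subtract the quadratic term and sum over pairs. Since $\V_Z\le2/m$, the terms with $v=2$ and $s\ge3$ contribute at most $(\lambda^2/m)(e^{2\omega}-1)$.

\emph{Three or more blocks.} Put $F_v=\sum_{s\le r}\kappa_{s,v}\lambda^s/s!$. Because $j!\le r^j$ for $j\le r$, every $\xi\ge0$ satisfies
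\begin{equation}\label{eq:trunc}
\sum_{j\le r}\frac{\xi^j}{j!}\le\sum_j\frac{(r\xi)^j}{j!^2}\le e^{2\sqrt{r\xi}},\qquad\sum_{j\le r}\xi^j\le e^{r\xi}.
\end{equation}
Lemma~\ref{lem:blocks}, with $s!\ge v!\,d!$ and $v^v\le e^vv!$, gives
\begin{equation}\label{eq:F1}
F_v\le m\Big(\frac{e^2\lambda}m\Big)^v\sum_{d\le r}\frac{(\lambda\mu^2v^2)^d}{d!}\le m\Big(\frac{e^2\lambda}m\Big)^ve^{2v\mu\sqrt{r\lambda}}.
\end{equation}

In Lemma~\ref{lem:cells}, put $u_1=\min\{u,v-2\}$, $u_2=u-u_1$ and $u_3=d-u_1-2u_2$. The two constraints on $u$ give $u_3\ge0$, and the triple $(u_1,u_2,u_3)$ determines $(d,u)$. With $\Lambda=4\lambda$, the corresponding term of $F_v$ is at most
\[
m\Big(\frac{e\Lambda}m\Big)^v\cdot\frac{(\Lambda v\mu^2)^{u_1}}{u_1!}\cdot\frac{(\Lambda v\mu\nu)^{2u_2}}{u_2!}\cdot(\Lambda v\nu^2)^{u_3}.
\]
The sum over $u_1\le v-2$ is at most $e^v(1+\Lambda\mu^2)^{v-2}$. Applying \eqref{eq:trunc} to the sums over $u_2$ and $u_3$, we get
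\begin{equation}\label{eq:F2}
F_v\le m\Big(\frac{4e^2\lambda}m\Big)^v(4+4\lambda\mu^2)^{v-2}\,e^{8v\lambda\nu(\sqrt r\mu+r\nu)}.
\end{equation}
For $v\ge3$ we have $v\le3(v-2)$, so the better of \eqref{eq:F1} and \eqref{eq:F2} gives
\[
F_v\le900\,\frac{\lambda^2}m\,(120\rho)^{v-2}.
\]
Summing this geometric series proves the lemma with $C_1=900\cdot240$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
By the exponential formula, the right side of \eqref{eq:part}, multiplied by $\lambda^r/r!$, is the degree-$r$ term of $\exp(\sum_{s=2}^r\kappa_s\lambda^s/s!)$. All terms of this series are nonnegative and its constant term is $1$. So Lemma~\ref{lem:sum} and $\kappa_2\le2/m$ give \eqref{eq:b}.

The bound \eqref{eq:a} is an equality for $r=2$, so let $r\ge4$. Let $\beta_j$ be the sum of $\prod_P\kappa_{|P|}$ over partitions of $\{1,\dots,j\}$ into parts of size at least $3$. Thus $\beta_0=1$ and $\beta_1=\beta_2=0$. For $j\le r$ and $0<\theta\le1$, Lemma~\ref{lem:sum} gives $\beta_j(\theta\lambda)^j/j!\le e^{\theta\Phi}$. Take $\theta=j/r$ and use $j!\le(2j/3)^j$ for $j\ge3$. Then
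\[
\beta_j\le R^j,\qquad\text{where }R=\frac{2r}{3\lambda}e^{\Phi/r}\le\frac{2(r-2)}\lambda e^{\Phi/r}.
\]
Let $Y$ be a centered Gaussian with variance $\V_Z$. Separating the parts of size $2$ in \eqref{eq:part} yields
\[
\E X^r\le\sum_j\binom rj\beta_j\,\E Y^{r-j}\le\E(|Y|+R)^r .
\]
Minkowski's inequality now gives \eqref{eq:a}.

If $x=y$, all values are nonnegative. Keep only the sequences that consist of $r/2$ vertex-disjoint double edges. There are $(r-1)!!=\gamma_r^r$ ways to pair the positions. Choose the edges one at a time. At most $r-2$ blocks are already in use, and the edges meeting one block have total weight $\sum_b\E H_{ab}^2\le4\mu^2/m$. So each choice contributes a factor of at least $(\V_Z-4(r-2)\mu^2/m)_+$.
\end{proof}

\subsection{Analysis 2: The guarantee in Theorem~\ref{thm:tail}}
We choose a large absolute constant $A$, then a large constant $D$ depending on $A$, and finally $C_0$. Let $r$ be the even integer in $[p,p+2)$, so that $r\le2p$. Put
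\[
\lambda=\frac{Ar}\eps,\qquad\nu^2=\frac1{Dk_Z},\qquad z'=\min\Big\{Z,\frac{A^2p}{\eps^2}\Big\}\le A^2z,\qquad\mu^2=z'\nu^2 .
\]
Let $x,y$ be unit vectors with entries at most $\nu$ in absolute value. We will prove
\begin{equation}\label{eq:goal}
\E X^r\le\frac{(C\eps/A)^r}{\eps^2m},
\end{equation}
with $C$ independent of $A$. For $A\ge eC$, Markov's inequality then gives $\Pr(|X|>\eps)\le e^{-p}/(\eps^2m)=\delta$. The moment $\E X^r$ is unchanged if $h$ and $g$ are only $2r$-wise independent, so we may assume full independence.

\textbf{Light blocks.} First we prove \eqref{eq:goal} for every $(\mu,\nu)$-spread pair. By the definition of $k'$, at least one of the following holds:
\[
\lambda\mu^2\le\frac{2A^3p}{Dq},\qquad(\lambda\mu\nu)^2\le\frac{4A^4p}{D^2q}.
\]
Since $p/q\le\min\{p,\ell\}$, we get $\omega\le\min\{p,\ell\}/4$ for large $D$.

By the definition of $k''$, there are two cases.
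\begin{itemize}
\item If $k_Z\ge t^2z/\eps$, then $\psi^2\le r\lambda\mu^2\le4A^3L^2/D$.
\item If $k_Z\ge t(p+\sqrt{pz})/\eps$, then $\lambda\nu^2\le2AL/(D(p+\sqrt{pz}))$. Hence $\psi\le\lambda\nu^2(\sqrt{rz'}+r)\le4A^2L/D$ and $\lambda\mu^2\le(2A^3L/D)\sqrt{z/p}$.
\end{itemize}
For large $D$, both cases give $\psi\le L/48$ and $1+\lambda\mu^2\le(1+L^2)(1+\sqrt{z/p})$. Also $\lambda/m\le2Ae^{-L}/(1+\sqrt{z/p})$. Therefore
\[
\rho\le2A(1+L^2)e^{-L/2}\le1/C_1\le1/240
\]
when $C_0$ is large. It follows that
\[
\Phi_0:=\frac{\lambda^2}m+\Phi\le\frac{8A^2p^2}{\eps^2m}\,e^{\min\{p,\ell\}/2}\le8A^2p\,e^{-\ell/2}\le p .
\]
By \eqref{eq:b},
\[
\E X^r\le\Big(\frac\eps A\Big)^r\Phi_0e^{\Phi_0}\le\Big(\frac\eps A\Big)^r\frac{8A^2p^2e^{3p/2}}{\eps^2m}\le\frac{(e^2\eps/A)^r}{\eps^2m}.
\]
If $z'=Z$, our pair is $(\mu,\nu)$-spread and we are done. From now on let $z'=A^2p/\eps^2$.

\textbf{Heavy blocks.} Call a pair \emph{thin} if $\|w\|_2\le1$ and, for all offsets, every cell $j$ has load $\sum_{\idx(i)=j}w_i^2\le1/z'$. We prove \eqref{eq:goal} for thin pairs. Given the offsets, $X=g^\top Mg$, where $M$ is symmetric with zero diagonal, is block diagonal according to cells, and satisfies $|M_{ij}|\le w_iw_j$. Thus
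\[
\|M\|_{\rm op}\le1/z',\qquad\|M\|_F^2\le1/z',\qquad\E\|M\|_F^2\le1/m .
\]
The quantity $\sqrt r\|M\|_F+r\|M\|_{\rm op}$ is at most $3\eps/A$, and it is also at most $2r\|M\|_F$. In the Hanson--Wright bound for the $r$-th moment, use the second estimate twice and the first $r-2$ times. This gives
\[
\E X^r\le\frac{4C^2r^2}m\Big(\frac{3C\eps}A\Big)^{r-2}\le\frac{(3eC\eps/A)^r}{\eps^2m},
\]
because $A^2r^2\le e^r$ for large $C_0$.

\textbf{Combining the two.} Call a block heavy if $\|w_a\|_2>\mu$. Write $x=x'+x''$ and $y=y'+y''$, where double primes denote the heavy blocks. Then
\[
X=X(x',y')+X(x'',y'')+\ip{Sx''}{Sy'}+\ip{Sx'}{Sy''}.
\]
The pair $(x',y')$ is $(\mu,\nu)$-spread. There are at most $1/\mu^2$ heavy blocks, and each adds at most $\nu^2$ to the load of a cell, so $(x'',y'')$ is thin.

The vectors $U=Sx''$ and $U'=Sy'$ are independent. Let $\tilde U,\tilde U'$ be independent copies of them. By Cauchy--Schwarz,
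\[
\E\ip U{U'}^r=\ip{\E U^{\otimes r}}{\E U'^{\otimes r}}\le\big(\E\ip U{\tilde U}^r\;\E\ip{U'}{\tilde U'}^r\big)^{1/2}.
\]
Now $\ip U{\tilde U}$ is distributed as the ROBE error of the pair $(x'',0),(0,x'')$ in $\R^{2n}$. That pair is thin, since it has at most $2/\mu^2$ nonzero blocks and its weights satisfy $w_i^2\le\nu^2/2$. Likewise $\ip{U'}{\tilde U'}$ is distributed as the error of $(y',0),(0,y')$, which is $(\mu,\nu)$-spread. The last cross term is handled in the same way. All four terms thus satisfy \eqref{eq:goal}, and Minkowski's inequality gives \eqref{eq:goal} for $X$. \qed

\subsection{Analysis 3: Lower bounds (Theorems~\ref{thm:local} and \ref{thm:tail})}
For unit vectors $\phi_1,\dots,\phi_N$ and a set $I$ of indices, define
\[
Q(\sigma)=\sum_{i\ne j}\ip{\phi_i}{\phi_j}\sigma_i\sigma_j,\qquad\Gamma(I)=\sum_{i\in I}\Big(\sum_{j\in I\setminus\{i\}}\ip{\phi_i}{\phi_j}^2\Big)^{1/2}.
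\]

\begin{lem}\label{lem:signs}
Let $\sigma$ be a vector of independent uniform signs, and let $r\ge2$ be real.
\begin{enumerate}
\item[(i)] $\|Q\|_r\ge c\min\{1,\sqrt{r/|I|}\}\,\Gamma(I)$.
\item[(ii)] If the $\phi_i$ with $i\in I$ span at most $d$ dimensions and $|I|\ge4d$, then $\Gamma(I)\ge\frac14|I|\sqrt{|I|/d}$ and $\|Q\|_r\ge c\min\{|I|,r\}\,|I|/d$.
\item[(iii)] $\Pr(|Q|\ge\|Q\|_r/2)\ge16^{-r}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $u\in[-1,1]^N$ satisfy $\|u\|_2^2\le r$, and put $F=\prod_i(1+u_i\sigma_i)\ge0$. Then $\E F=1$ and $\E F^2\le e^r$, so interpolation gives $\|F\|_{r/(r-1)}\le e$. By H\"older's inequality, every multilinear polynomial $P$ satisfies
\begin{equation}\label{eq:tilt}
|P(u)|=|\E\,P(\sigma)F|\le e\|P\|_r .
\end{equation}
Put $\tau=\min\{1,\sqrt{r/|I|}\}$.

(i) For $T\subseteq I$ and $i\in T$, let $Y_i=\sum_{j\in I\setminus T}\ip{\phi_i}{\phi_j}\sigma_j$. Averaging out the signs outside $I$, and then comparing with the signs in $T$ reversed, shows that $\|Q\|_r\ge2\|\sum_{i\in T}\sigma_iY_i\|_r$. Condition on the $Y_i$ and apply \eqref{eq:tilt} with $u_i=\pm\tau$ of the same sign as $Y_i$. This gives $\|Q\|_r\ge(2\tau/e)\sum_{i\in T}\E|Y_i|$. Now average over a uniformly random $T$. Jensen's and Khintchine's inequalities bound the average of the last sum below by $\Gamma(I)/(4\sqrt2)$.

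(ii) Any $N'$ unit vectors in dimension $d$ satisfy $\sum_{i,j}\ip{\phi_i}{\phi_j}^2\ge N'^2/d$. So every subset of $I$ of size at least $|I|/2$ contains an index $i$ with
\[
\sum_{j\in I\setminus\{i\}}\ip{\phi_i}{\phi_j}^2\ge\frac{|I|}{2d}-1\ge\frac{|I|}{4d}.
\]
Hence at least half of the indices have this property, which proves the bound on $\Gamma(I)$.

Next, Khintchine's inequality in an orthonormal basis of the span gives a unit vector $\theta$ with $\sum_{i\in I}|\ip{\phi_i}\theta|\ge|I|/\sqrt{2d}$. For $i\in I$ take $u_i=\pm\tau$ of the same sign as $\ip{\phi_i}\theta$, and take $u_i=0$ otherwise. Then
\[
Q(u)=\Big\|\sum_iu_i\phi_i\Big\|_2^2-\|u\|_2^2\ge\tau^2\Big(\frac{|I|^2}{2d}-|I|\Big)\ge\frac{\tau^2|I|^2}{4d},
\]
and \eqref{eq:tilt} applies.

(iii) Hypercontractivity gives $\|Q\|_{2r}\le3\|Q\|_r$. The Paley--Zygmund inequality for $|Q|^r$ then gives probability at least $(1-2^{-r})^29^{-r}\ge16^{-r}$.
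\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Here $z=Z$. We choose $c_0$ small and then $C_0$ large. We construct a random $x$ on which every \emph{fixed} $Z$-local matrix fails with probability greater than $\delta$. Averaging over $\Pi$ then proves the theorem.

Put $r=p/20\ge2$ and $J=\lceil m/Z\rceil\le2m/Z$. Cut the array into $J$ arcs of at most $Z$ cells each. Call blocks \emph{neighbors} if their windows start in the same arc. The columns of a family of neighbors span at most $2Z$ dimensions.

\textbf{The random vector.} Each case below specifies an integer $B$ and a level $G$ that do not depend on $\Pi$. Put $K=\lfloor G/(6\eps Z)\rfloor$ and $\pi=K/B$. Select each of the first $B$ blocks independently with probability $\pi$, and always select $K$ further blocks. Give $x$ independent signs on the selected blocks and zeros elsewhere. Then $\|\Pi x\|_2^2-\|x\|_2^2$ is the form $Q$ of the selected columns.

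Each case also supplies an event $\mathcal E$, depending on $\Pi$ and the selection, with two properties:
\begin{itemize}
\item On $\mathcal E$ we have $\|Q\|_r\ge2G$, where the norm is taken over the signs.
\item Given $\mathcal E$, the expected number of selected blocks among the first $B$ is at most $2K$.
\end{itemize}
Given $\mathcal E$, Markov's inequality shows that $\|x\|_2^2\le5KZ<G/\eps$ with probability at least $1/2$. By Lemma~\ref{lem:signs}(iii),
\begin{equation}\label{eq:fail}
\Pr(\text{failure})\ge\tfrac12\,e^{-p/5}\Pr(\mathcal E).
\end{equation}
We will check that $K\ge1$ and $G/\eps\ge ck_Z$. Then $x$ always has at least $KZ\ge G/(12\eps)\ge ck_Z$ nonzeros.

\textbf{CASE 1: $t\ge160$ and $k''\ge k'$ (one pile).}
Let $t_0=\lfloor t/20\rfloor\ge8$ and $B=t_0J$. Some $t_0$ of the first $B$ blocks are neighbors. Let $\mathcal E$ be the event that they are all selected. Apply Lemma~\ref{lem:signs}(i) and (ii) with $|I|=t_0Z$ and $d=2Z$. On $\mathcal E$ we get $\|Q\|_r\ge2G$ for
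\[
G=c_1t_0\min\{t_0Z,\ r+\sqrt{rZ}\},
\]
where $c_1\le1$ is absolute. Thus $G/\eps\ge ck''\ge ck_Z/2$.

Since $\eps\le c_0$ and $\sqrt{r/Z}\ge\eps/\sqrt{20c_0}$, we have $K\ge t_0$ for small $c_0$. This gives the second property of $\mathcal E$. Also $KZ\le t_0me^{-L}$, so $\pi\le1$, and we use at most $3t_0m\le n$ coordinates. Finally, $\min\{t_0Z,r+\sqrt{rZ}\}\ge(p+\sqrt{pZ})/(80L)$, so
\[
\pi\ge\frac G{24\eps t_0m}\ge\frac{c\,e^{-L}}L\ge e^{-2L}.
\]
Therefore $\Pr(\mathcal E)=\pi^{t_0}\ge e^{-p/10}$, and the right side of \eqref{eq:fail} exceeds $e^{-p}\ge\delta$.

\textbf{CASE 2: all other parameters (many pairs).}
If $t<160$, then $\eps k''\le C\min\{Z,\sqrt{pZ}\}\le C\eps k'$. So in this case we always have $k'\ge ck_Z$. Put $q_0=\max\{1,\lfloor p/(20\ell)\rfloor\}$. Then $q\le41q_0$ and $q_0\le r$. We first show that
\begin{equation}\label{eq:cap}
q_0Z\le\sqrt{c_0}\,p/\eps^2 .
\end{equation}
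If this fails, then $Z\le c_0p/\eps^2$ gives $q_0>c_0^{-1/2}$, and hence $p/(\eps^2Z)<q_0^2$. It follows that
\[
L\le\ell+\tfrac12\ln\frac p{\eps^2Z}\le\ell(1+\ln q_0),\qquad t\ge\frac{20q_0}{1+\ln q_0}\ge\max\{160,\sqrt q\}
\]
for small $c_0$. But $t\ge\sqrt q$ implies $k''\ge k'$, which would put us in Case 1. This proves \eqref{eq:cap}.

Let $B=10J$. By Lemma~\ref{lem:signs}(ii), the columns of any eight neighbors have $\Gamma\ge4Z$. This $\Gamma$ is at most the sum of $\Gamma(a\cup b)$ over the $28$ pairs of these blocks, so some pair has $\Gamma(a\cup b)\ge Z/7$. Removing such pairs greedily leaves at most seven blocks per arc. We thus obtain $J$ disjoint pairs of this kind among the first $B$ blocks.

Let $\mathcal E$ be the event that exactly $q_0$ of these $J$ pairs are selected in full. The function $\Gamma$ is superadditive on disjoint sets. So Lemma~\ref{lem:signs}(i), with $|I|=2q_0Z$, gives $\|Q\|_r\ge2G$ on $\mathcal E$ for
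\[
G=c_1\min\{q_0Z,\sqrt{q_0Zr}\}.
\]
Thus $G/\eps\ge ck'\ge ck_Z$. By \eqref{eq:cap} and $\eps\le c_0$, we have $K\ge2q_0$ for small $c_0$. Given which pairs are complete, every other block is selected with probability at most $\pi$. This gives the second property of $\mathcal E$.

Next, $K^2/J\le q_0r/(\eps^2m)\le q_0\le K/2$. Hence $K\le J/2$, $q_0\le J$, $\pi\le1/20$ and $J\pi^2\le q_0/100$. We use at most $11JZ\le22m\le n$ coordinates. In the other direction, $G^2\ge c_1^2q_0^2Z$ gives $J\pi^2\ge cq_0^2/(\eps^2m)$. Therefore
\[
\Pr(\mathcal E)=\binom J{q_0}\pi^{2q_0}(1-\pi^2)^{J-q_0}\ge\Big(\frac{J\pi^2}{eq_0}\Big)^{q_0}\ge\Big(\frac{cq_0}{\eps^2m}\Big)^{q_0}.
\]
If $q_0=1$, the right side of \eqref{eq:fail} is at least $c\,e^{-p/5}/(\eps^2m)>e^{-p}/(\eps^2m)=\delta$. If $q_0>1$, then $q_0\ge p/(40\ell)$, so the last base is at least $c\,e^{-\ell}/\ell\ge e^{-2\ell}$. Then $\Pr(\mathcal E)\ge e^{-p/10}$, and the right side of \eqref{eq:fail} again exceeds $\delta$.
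\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:tail}]
Analysis 2 gives $\nu_Z\ge c\,k_Z^{-1/2}$. ROBE-$Z$ is $Z$-local, so for $Z\le c_0p/\eps^2$ Theorem~\ref{thm:local} gives $\nu_Z\le Ck_Z^{-1/2}$.

For larger $Z$, use only the first $Z_0=\lfloor c_0p/\eps^2\rfloor\ge1$ coordinates of each block. On these coordinates ROBE-$Z$ is exactly ROBE-$Z_0$, so $\nu_Z\le\nu_{Z_0}\le Ck_{Z_0}^{-1/2}$. Passing from $Z$ to $Z_0$ changes $z$ by a constant factor and $L$ by an additive constant, and it leaves $p$ and $q$ unchanged. Hence $k_{Z_0}\asymp k_Z$.
\end{proof}

\end{document}
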